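# Sharp dependence bounds for multivariate matrix Mittag–Leffler distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much dependence a multivariate matrix Mittag–Leffler distribution with $p$ phases can carry. Consider two components without atoms at zero whose stable indices are fixed and not both equal to one. The supremum of their Kendall's tau is exactly $1-(1-\tau_{\boldsymbol\alpha})/p$, where $\tau_{\boldsymbol\alpha}$ is an explicit integral. Their conditional exceedance probability can be kept above $\lambda$ at all probability levels down to $\lambda^{2p-1}$, and this exponent is optimal as $\lambda\to0$. For $\varepsilon\le\min(\lambda,1/2)$, the number of phases needed to keep it above $\lambda$ down to level $\varepsilon$ is of order $\log(1/\varepsilon)/\log(1/\lambda)$, with constants depending only on the indices. The first result rests on a sharp counterpart of the Aldous–Shepp inequality, which limits how widely a phase-type distribution of given order can be spread on the logarithmic scale.

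## 1. Introduction

A dense family of multivariate distributions is useful in risk modelling to the extent that the required dependence can be reached with a model of moderate size. For families built from Markov jump processes, the natural measure of size is the number of phases. Albrecher, Bladt and Bladt (2021) introduced one such family with heavy tails, the multivariate generalized matrix Mittag–Leffler (GMML) distributions. It arises from the multivariate phase-type class of Kulkarni (1989) by taking powers of the components and multiplying them by independent positive stable variables. They proved that power transforms of these distributions are dense for every fixed vector of stable indices, although the distributions are tail-independent when the indices are below one. In their Remark 9 they argue heuristically that dependence above high thresholds must therefore cost many phases, but they give no bound.

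Earlier quantitative work on the cost of dependence is mainly concerned with the Pearson correlation of exponential marginals. Bladt and Nielsen (2010) reach the correlation $1-m^{-1}\sum_{k\le m}1/k$ with two blocks of $m$ phases. He, Zhang and Vera (2012) show that this is optimal under structural conditions on the representation, and Buchholz (2021) improves on it when these conditions are dropped. Formulas for Kendall's tau in related light-tailed families are given by Cheung, Peralta and Woo (2022) and by Bladt (2023), who notes that a fixed order may not cover the whole range of correlations. A different Mittag–Leffler family, which allows tail dependence, is constructed in Albrecher, Bladt and Bladt (2020). We know of no earlier bound on rank correlation, or on dependence at finite thresholds, in terms of the number of phases of a GMML distribution.

Our goal is to prove such bounds, with no restriction on the structure of the underlying Markov process, and to give examples that match them. We consider two components without atoms at zero and with fixed stable indices $\boldsymbol\alpha=(\alpha_1,\alpha_2)\ne(1,1)$. With $p$ phases, the supremum of Kendall's tau turns out to be

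$$
1-\frac{1-\tau_{\boldsymbol\alpha}}{p},\qquad 
\tau_{\boldsymbol\alpha}=\int_0^1\frac{\arctan\big(t\tan\frac{\pi\alpha_1}2\big)}{\pi\alpha_1/2}\,\frac{\arctan\big(t\tan\frac{\pi\alpha_2}2\big)}{\pi\alpha_2/2}\,dt, \tag{1}
$$

where a factor with $\alpha_i=1$ is read as $1$. If the marginals are ordinary Mittag–Leffler distributions, then no number of phases gives more than $\tau_{\boldsymbol\alpha}$.

For high thresholds, let $\chi(u)$ be the probability that one component exceeds its $(1-u)$-quantile given that the other does. With $p$ phases one can keep $\chi\ge\lambda$ on $[\lambda^{2p-1},1]$, and the exponent cannot be improved as $\lambda\to0$. For $\varepsilon\le\min(\lambda,1/2)$, keeping $\chi\ge\lambda$ on $[\varepsilon,1]$ takes $\log(1/\varepsilon)/\log(1/\lambda)$ phases, up to factors depending only on $\boldsymbol\alpha$. The growth anticipated in Remark 9 is thus unavoidable, and it is logarithmic in the return period $1/\varepsilon$.

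Section 2 collects the background and two elementary tools. Section 3 proves the inequality for univariate phase-type distributions from which (1) is derived in Section 4. Section 5 treats high thresholds. Section 6 considers the feed-forward subclass and a numerical example, and Section 7 mentions what remains open.

## 2. Phase-type and Mittag–Leffler distributions

### 2.1. Notation

Matrices and vectors are written in bold, and $\boldsymbol e$ is a column vector of ones. A prime on a random variable denotes an independent copy. Throughout, $E$ is standard exponential and $\Lambda=\log(E/E')$.

Let $\boldsymbol X=(X_1,X_2)$ have continuous marginal survival functions $\bar F_1,\bar F_2$, and put $U_i=\bar F_i(X_i)$. Its survival copula, conditional exceedance probability and Kendall's tau are

$$
C(u_1,u_2)=\mathbb P(U_1\le u_1,U_2\le u_2),\qquad \chi(u)=\frac{C(u,u)}u,\qquad 
\tau=\mathbb E\big[\operatorname{sgn}(X_1-X_1')\operatorname{sgn}(X_2-X_2')\big].
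$$

All three are invariant under strictly increasing transformations of the components.

### 2.2. Phase-type distributions

A variable $W$ is phase-type of order at most $p$ if $\mathbb P(W>x)=\boldsymbol\pi e^{\boldsymbol Tx}\boldsymbol e$, where $\boldsymbol\pi$ is a probability vector and $\boldsymbol T$ is the sub-intensity matrix of a Markov jump process with at most $p$ transient states. The eigenvalues of $\boldsymbol T$ have negative real parts. With $\boldsymbol t=-\boldsymbol T\boldsymbol e$, integration of the matrix exponential gives

$$
\psi(s):=1-\mathbb Ee^{-sW}=1-\boldsymbol\pi(s\boldsymbol I-\boldsymbol T)^{-1}\boldsymbol t=s\,\boldsymbol\pi(s\boldsymbol I-\boldsymbol T)^{-1}\boldsymbol e,\qquad s\ge0, \tag{2}
$$

and, with principal matrix powers,

$$
\mathbb EW^{\mathrm i\xi}=\Gamma(1+\mathrm i\xi)\,\boldsymbol\pi(-\boldsymbol T)^{-\mathrm i\xi}\boldsymbol e,\qquad \xi\in\mathbb R. \tag{3}
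$$

A vector $\boldsymbol W\sim\mathrm{MPH}^*(\boldsymbol\pi,\boldsymbol T,\boldsymbol R)$ consists of the total rewards earned before absorption, where $W_i$ accrues at rate $r_{ki}\ge0$ in state $k$. If there are $p$ transient states and $\mathbb P(W_i=0)=0$, then $W_i$ is phase-type of order at most $p$. We refer to Bladt and Nielsen (2017) for these facts. The last one is restated as Theorem 1 in Albrecher et al. (2021).

### 2.3. Multivariate matrix Mittag–Leffler distributions

Let $\boldsymbol\alpha\in(0,1]^2$. By Theorem 6 of Albrecher et al. (2021), the distribution $\mathrm{GMML}(\boldsymbol\alpha,\boldsymbol\pi,\boldsymbol T,\boldsymbol R)$ is that of

$$
X_i=W_i^{1/\alpha_i}S_i,\qquad i=1,2, \tag{4}
$$

where $\boldsymbol W\sim\mathrm{MPH}^*(\boldsymbol\pi,\boldsymbol T,\boldsymbol R)$, $S_1$ and $S_2$ are independent, and $\mathbb Ee^{-sS_i}=\exp(-s^{\alpha_i})$.

**Definition 1.** We write $\mathcal M_p(\boldsymbol\alpha)$ for the class of vectors (4) in which $\boldsymbol T$ has dimension at most $p$ and neither component has an atom at zero.

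Any two atomless components of a higher-dimensional GMML vector with $p$ phases form a vector of this kind. By invariance, our results also apply to the power transforms $\mathrm{GMML}^{1/\nu}$.

Put $Z_i=S_i^{\alpha_i}$, so that $X_i^{\alpha_i}=W_iZ_i$. If $\alpha_i=1$, then $Z_i=1$. If $\alpha_i<1$, then $Z_i$ has a positive density on $(0,\infty)$ and

$$
z\,\mathbb P(Z_i>z)\to 1/\Gamma(1-\alpha_i),\qquad z\to\infty, \tag{5}
$$

see Zolotarev (1986). In that case $\log(Z_i/Z_i')$ has the density

$$
\frac{\sin\pi\alpha_i}{2\pi\alpha_i}\,\frac1{\cosh x+\cos\pi\alpha_i},\qquad x\in\mathbb R, \tag{6}
$$

which is the logarithmic form of the law of Lamperti (1958); see also James (2010).

### 2.4. Two tools

The first tool is the familiar inequality between trace, rank and Hilbert–Schmidt norm, which also underlies the bound of Welch (1974).

**Lemma 1.** *If $G(x,y)=\sum_{j=1}^pf_j(x)g_j(y)$ with $f_j,g_j\in L^2(\mu)$, then*

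$$
\Big|\int G(x,x)\,\mu(dx)\Big|^2\le p\iint|G(x,y)|^2\,\mu(dx)\,\mu(dy).
$$

*Proof.* After expanding in an orthonormal basis of their span, we may assume that the $f_j$ are orthonormal. The double integral then equals $\sum_j\|g_j\|^2$, while the left side is at most $(\sum_j\|g_j\|)^2$. ∎

Our examples are mixtures of exponentials on widely separated scales, a device used by Feldmann and Whitt (1998) to fit long tails. The second tool describes their copulas.

**Lemma 2.** *Let $1=q_0>q_1>\dots>q_m=0$, and let $J_1,J_2$ take values in $\{0,\dots,m-1\}$ with $\mathbb P(J_i\ge k)=q_k$. Let $(N_1,N_2)$ be independent of $(J_1,J_2)$, with continuous marginals and survival copula $C_0$. As $L\to\infty$, the survival copula of $(LJ_1+N_1,LJ_2+N_2)$ converges uniformly to*

$$
C_\infty(u_1,u_2)=\sum_{k,l}\mathbb P(J_1=k,J_2=l)\,C_0\big(\omega_k(u_1),\omega_l(u_2)\big),\qquad 
\omega_k(u)=\min\Big\{1,\frac{(u-q_{k+1})_+}{q_k-q_{k+1}}\Big\}.
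$$

*Proof.* Let $H_i$ be the survival function of $N_i$. Then, almost surely,

$$
U_i=\sum_k(q_k-q_{k+1})H_i\big(L(J_i-k)+N_i\big)\to q_{J_i+1}+(q_{J_i}-q_{J_i+1})H_i(N_i).
$$

The pair of limits has distribution function $C_\infty$. Copulas are 1-Lipschitz in each argument, so the convergence is uniform. ∎

## 3. The spread of a phase-type distribution

Aldous and Shepp (1987) proved that the squared coefficient of variation of a phase-type distribution of order $p$ is at least $1/p$. It has no upper bound once $p\ge2$. There is nevertheless a sharp limit on the spread, if spread is measured by how often two independent copies have comparable size.

Call $K$ a *Gaussian mixture* if $K(x)=\int e^{-sx^2}\varrho(ds)$ for a finite non-zero measure $\varrho$ on $(0,\infty)$.

**Theorem 1.** *Let $W$ be phase-type of order at most $p$ and let $K$ be a Gaussian mixture. Then*

$$
\mathbb EK\Big(\log\frac W{W'}\Big)\ge\frac1p\,\mathbb EK(\Lambda).
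$$

*The inequality is strict for $p\ge2$, and the constant $1/p$ is optimal for every $K$.*

*Proof.* Put $M(\xi)=\boldsymbol\pi(-\boldsymbol T)^{-\mathrm i\xi}\boldsymbol e$. The kernel

$$
M(x-y)=\big[\boldsymbol\pi(-\boldsymbol T)^{-\mathrm ix}\big]\big[(-\boldsymbol T)^{\mathrm iy}\boldsymbol e\big]
$$

is a sum of at most $p$ products and equals $1$ on the diagonal. Its factors grow at most exponentially. Lemma 1, with $\mu$ the centred normal distribution of variance $\sigma^2/2$, therefore gives

$$
Q(\sigma):=\mathbb E|M(\sigma N)|^2\ge\frac1p,\qquad\sigma>0, \tag{7}
$$

where $N$ is standard normal. By dominated convergence, $Q(\sigma)\to1$ as $\sigma\to0$.

Next, let $\Theta=\sum_{k\ge1}E_k/k^2$, with standard exponentials $E_k$ that are independent of each other and of $N$. Then

$$
|\Gamma(1+\mathrm i\xi)|^2=\frac{\pi\xi}{\sinh\pi\xi}=\prod_{k\ge1}\Big(1+\frac{\xi^2}{k^2}\Big)^{-1}=\mathbb Ee^{-\Theta\xi^2}.
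$$

By (3), the characteristic function of $\Delta=\log(W/W')$ is $|\Gamma(1+\mathrm i\xi)|^2|M(\xi)|^2$. Since $e^{-sx^2}=\mathbb E\exp(\mathrm i\sqrt{2s}\,Nx)$, we obtain

$$
\mathbb Ee^{-s\Delta^2}=\mathbb E\Big[e^{-2s\Theta N^2}\big|M(\sqrt{2s}\,N)\big|^2\Big]
=\mathbb E\bigg[\frac1{\sqrt{1+4s\Theta}}\;Q\bigg(\sqrt{\frac{2s}{1+4s\Theta}}\bigg)\bigg].
$$

For $W=E$ the same identity holds with $Q\equiv1$. Hence (7) yields $\mathbb Ee^{-s\Delta^2}\ge p^{-1}\mathbb Ee^{-s\Lambda^2}$. This is strict for $p\ge2$, because $\Theta$ is unbounded and $Q(0+)=1$. Integration against $\varrho$ proves the inequality.

For optimality, take $W=e^{LJ}E$ with $J$ uniform on $\{0,\dots,p-1\}$ and independent of $E$. Then $\Delta=L(J-J')+\Lambda$. As $K$ is bounded and vanishes at infinity, $\mathbb EK(\Delta)\to p^{-1}\mathbb EK(\Lambda)$ when $L\to\infty$. ∎

**Remark 1.** The signs of the entries of $\boldsymbol\pi$ and $\boldsymbol T$ were not used. Theorem 1 thus also holds for matrix-exponential distributions on $(0,\infty)$ of order at most $p$.

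## 4. The maximal Kendall's tau

Define $A_i(x)=\mathbb E\operatorname{sgn}(x+\log(Z_i/Z_i'))$. If $\alpha_i=1$, then $A_i=\operatorname{sgn}$. Otherwise the derivative of $A_i$ is twice the density (6), and

$$
A_i(x)=\frac2{\pi\alpha_i}\arctan\Big(\tan\frac{\pi\alpha_i}2\,\tanh\frac x2\Big). \tag{8}
$$

Conditioning on $\boldsymbol W$ and $\boldsymbol W'$ in (4) gives

$$
\tau=\mathbb E\big[A_1(\Delta_1)A_2(\Delta_2)\big],\qquad\Delta_i=\log(W_i/W_i'). \tag{9}
$$

The variable $\tanh(\Lambda/2)=(E-E')/(E+E')$ is uniform on $(-1,1)$. The constant in (1) is therefore

$$
\tau_{\boldsymbol\alpha}=\mathbb E\big[A_1(\Lambda)A_2(\Lambda)\big].
$$

In particular, every vector in $\mathcal M_1(\boldsymbol\alpha)$ has $\tau=\tau_{\boldsymbol\alpha}$. The following lemma connects (9) with Theorem 1.

**Lemma 3.** *The function $w\mapsto A_i(\sqrt w)/\sqrt w$ is completely monotone on $(0,\infty)$. If $\alpha_i<1$, then so is $w\mapsto A_i'(\sqrt w)$.*

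*Proof.* For $\alpha_i=1$ the first function is $w^{-1/2}$. Let $\alpha_i<1$. The product expansion of the cosine gives

$$
\cosh\sqrt w+\cos\pi\alpha_i=(1+\cos\pi\alpha_i)\prod_{k\in\mathbb Z}\Big(1+\frac w{\pi^2(2k+1+\alpha_i)^2}\Big).
$$

Products and pointwise limits of completely monotone functions are completely monotone, so (6) proves the second claim. The first follows from $A_i(\sqrt w)/\sqrt w=\int_0^1A_i'(t\sqrt w)\,dt$. ∎

We can now prove the first main result.

**Theorem 2.** *Let $\boldsymbol\alpha\in(0,1]^2$ with $\boldsymbol\alpha\ne(1,1)$.*

*(i) Every $\boldsymbol X\in\mathcal M_p(\boldsymbol\alpha)$ satisfies*

$$
|\tau|\le1-\frac{1-\tau_{\boldsymbol\alpha}}p,
$$

*with strict inequality if $p\ge2$.*

*(ii) For $p\ge2$, every value in the open interval*

$$
\Big(-1+\frac{1+\tau_{\boldsymbol\alpha}}p,\ 1-\frac{1-\tau_{\boldsymbol\alpha}}p\Big)
$$

*is the Kendall's tau of some $\boldsymbol X\in\mathcal M_p(\boldsymbol\alpha)$.*

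*In particular, the supremum of $\tau$ over $\mathcal M_p(\boldsymbol\alpha)$ is given by (1) for every $p\ge1$.*

*Proof.* (i) Suppose first that both indices are below one. Define

$$
K_1(x)=\int_{|x|}^\infty A_1'(t)A_2(t)\,dt,\qquad K_2(x)=\int_{|x|}^\infty A_1(t)A_2'(t)\,dt.
$$

Then $K_1(x)+K_2(x)=1-A_1(x)A_2(x)$. We claim the following form of Young's inequality:

$$
K_1(x)+K_2(y)\le1-|A_1(x)A_2(y)|. \tag{10}
$$

By symmetry it suffices to take $0\le x\le y$. Since $A_1$ is increasing,

$$
K_1(x)+K_2(y)=1-A_1(x)A_2(x)-\int_x^yA_1(t)A_2'(t)\,dt\le1-A_1(x)A_2(y),
$$

which proves (10).

The function $w\mapsto K_1(\sqrt w)$ is positive and continuous on $[0,\infty)$, and it vanishes at infinity. Moreover,

$$
-\frac d{dw}K_1(\sqrt w)=\frac12\,A_1'(\sqrt w)\,\frac{A_2(\sqrt w)}{\sqrt w}
$$

is completely monotone by Lemma 3. Bernstein's theorem shows that $K_1$ is a Gaussian mixture, and the same holds for $K_2$. Now (9), (10) and Theorem 1 give

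$$
1-|\tau|\ge\mathbb EK_1(\Delta_1)+\mathbb EK_2(\Delta_2)\ge\frac1p\,\mathbb E\big[K_1(\Lambda)+K_2(\Lambda)\big]=\frac{1-\tau_{\boldsymbol\alpha}}p, \tag{11}
$$

and the second inequality is strict for $p\ge2$.

If one index equals one, say $\alpha_2=1$, define $K_1$ as before and put $K_2=0$. Then $K_1(x)=1-|A_1(x)|$ is a Gaussian mixture by the same argument, and (11) remains valid.

(ii) Let $\boldsymbol\pi$ be uniform on $\{0,\dots,p-1\}$, let $\boldsymbol T=-\boldsymbol I$, and let row $k$ of $\boldsymbol R$ be $(e^{kL_1},e^{kL_2})$. Then $W_i=e^{L_iJ}E$, where $J$ is the initial state, and

$$
\tau=\mathbb E\big[A_1\big(L_1(J-J')+\Lambda\big)\,A_2\big(L_2(J-J')+\Lambda\big)\big].
$$

This is continuous in $(L_1,L_2)\in\mathbb R^2$. It tends to $(1-1/p)+\tau_{\boldsymbol\alpha}/p$ as $L_1=L_2\to\infty$, and to $-(1-1/p)+\tau_{\boldsymbol\alpha}/p$ as $L_1=-L_2\to\infty$. All intermediate values are therefore attained. ∎

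**Remark 2.** Inequality (11) uses only the marginal laws of $\boldsymbol W$. Part (i) thus holds for (4) with *any* coupling of two phase-type variables of order at most $p$. Replacing $\mathrm{MPH}^*$ by a larger multivariate class with the same marginal orders cannot raise the supremum.

**Corollary 1.** *Let $\boldsymbol\alpha\ne(1,1)$.*

*(i) For $\tau_{\boldsymbol\alpha}<t<1$, the least $p$ for which $\mathcal M_p(\boldsymbol\alpha)$ contains a vector with $\tau=t$ is*

$$
\Big\lfloor\frac{1-\tau_{\boldsymbol\alpha}}{1-t}\Big\rfloor+1.
$$

*(ii) Suppose that $\boldsymbol X\in\mathcal M_p(\boldsymbol\alpha)$ has Mittag–Leffler marginals, with Laplace transforms $\beta_i/(\beta_i+s^{\alpha_i})$. Then $|\tau|\le\tau_{\boldsymbol\alpha}$, whatever the value of $p$.*

*Proof.* By Theorem 2, the value $t$ is attained if and only if $p>(1-\tau_{\boldsymbol\alpha})/(1-t)$. In (ii), the identity $\mathbb Ee^{-sX_i}=\mathbb E\exp(-s^{\alpha_i}W_i)$ shows that $W_1$ and $W_2$ are exponential, so Remark 2 applies with order one. ∎

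## 5. Dependence above high thresholds

Dependence at a single threshold is cheap. Lemma 2 with $m=2$, $q_1=u$ and $J_1=J_2$ shows that two phases bring $\chi(u)$ arbitrarily close to one for any prescribed $u\in(0,1)$. The cost arises when dependence is to persist over a range of thresholds.

**Theorem 3.** *Let $0<\alpha_1<1$ and $0<\alpha_2\le1$. There are constants $c,c'>0$, depending only on $\alpha_1$, such that the following holds for all $p\ge1$ and $\lambda,\varepsilon\in(0,1)$.*

*(i) Some $\boldsymbol X\in\mathcal M_p(\boldsymbol\alpha)$ satisfies $\chi\ge\lambda$ on $[\lambda^{2p-1},1]$.*

*(ii) If $\boldsymbol X\in\mathcal M_p(\boldsymbol\alpha)$ satisfies $\chi\ge\lambda$ on $[\varepsilon,1]$, then*

$$
\varepsilon\ge\Big(\frac{c\,\lambda}{\log(e/\lambda)}\Big)^{2p-1}.
$$

*(iii) If in addition $\varepsilon\le1/2$, then $\varepsilon\ge\lambda^{c'p}$.*

Part (ii) identifies the exponent for small $\lambda$, while (iii) also gives the correct order as $\lambda\to1$.

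We first set up notation. Fix $\boldsymbol X\in\mathcal M_p(\boldsymbol\alpha)$, write $W=W_1$, and let $\psi$ be as in (2). The function $a(x)=\mathbb P(xZ_1>1)$ is continuous and strictly increasing from $0$ to $1$. By (5) there is a $\kappa\ge1$, depending only on $\alpha_1$, with

$$
\kappa^{-1}\min(1,x)\le a(x)\le\kappa\min(1,x),\qquad x>0. \tag{12}
$$

Put

$$
u(s)=\mathbb Ea(sW)=\mathbb P(X_1^{\alpha_1}>1/s),\qquad v(s)=\mathbb E\min(1,sW).
$$

Then $u$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$, and

$$
\tfrac12v\le\psi\le v,\qquad\kappa^{-1}v\le u\le\kappa v. \tag{13}
$$

The components of $\boldsymbol X$ are independent given $\boldsymbol W$. With $b_s=\mathbb P(U_2\le u(s)\mid\boldsymbol W)$ we therefore have

$$
u(s)\,\chi(u(s))=\mathbb E[a(sW)\,b_s],\qquad 0\le b_s\le1,\qquad\mathbb Eb_s=u(s). \tag{14}
$$

Finally, let $g(z)=\psi(z)/z$. This is a rational function, and for $z>0$ it equals $\int_0^\infty e^{-zx}\mathbb P(W>x)\,dx$.

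The next lemma shows that dependence is weak wherever $|g|$ is nearly constant on a wide annulus.

**Lemma 4.** *Let $s>0$ and $h\ge2$. Suppose that $g$ has no pole in the annulus $se^{-h}\le|z|\le se^h$ and satisfies $|g|\le2g(s)$ there. Then $\chi(u(s))\le26\kappa he^{-h}$.*

*Proof.* Put $r_\pm=se^{\pm h}$, $\sigma=r_+/4$ and $k=\lceil2h\rceil$. Let $\Gamma_k$ be a sum of $k$ independent standard exponentials, independent of $W$. Differentiation of the Laplace integral, as in the Post–Widder formula, gives

$$
\mathbb P(W>\Gamma_k/\sigma)=\frac{\sigma^k|g^{(k-1)}(\sigma)|}{(k-1)!}.
$$

By Cauchy's formula on the annulus, the right side is at most

$$
2g(s)\Big[r_+3^{-k}+r_-\big(1-4e^{-2h}\big)^{-k}\Big].
$$

Here $r_+3^{-k}\le r_-$. Also $4ke^{-2h}\le20e^{-4}<1/2$, so that $(1-4e^{-2h})^{-k}\le2$. The bound is thus at most $6r_-g(s)=6e^{-h}\psi(s)$. Markov's inequality gives $\mathbb P(\Gamma_k\le2k)\ge1/2$, and hence

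$$
\mathbb P(sW>8ke^{-h})=\mathbb P(W>2k/\sigma)\le12e^{-h}\psi(s)\le12\kappa e^{-h}u(s).
$$

Splitting the expectation in (14) according to this event and using (12), we get

$$
\chi(u(s))\le12\kappa e^{-h}+a(8ke^{-h})\le\kappa(12+8k)e^{-h}\le26\kappa he^{-h}.\qquad∎
$$

For $\lambda$ near one we apply Lemma 1 again, this time to the divided differences of $\psi$. That these form a kernel of finite rank is the classical property of Loewner matrices of rational functions.

**Lemma 5.** *Let $0<\theta\le1/2$ and $s_1>0$. If $s\psi'(s)\le\theta\psi(s)$ for all $s\ge s_1$, then $\psi(s_1)\ge e^{-8p\theta}$.*

*Proof.* Let $\ell(y)=\log\psi(e^y)$ and $I=[\log s_1,y^*]$, where $y^*>\log s_1$. For $x,y\in I$, with $s=e^x$ and $t=e^y$, consider

$$
G(x,y)=\frac{\sinh\big((\ell(x)-\ell(y))/2\big)}{\sinh\big((x-y)/2\big)}=\sqrt{\frac{st}{\psi(s)\psi(t)}}\;\frac{\psi(s)-\psi(t)}{s-t}.
$$

If $(\boldsymbol\pi,\boldsymbol T)$ is a representation of $W$ of order at most $p$, the last quotient equals $\boldsymbol\pi(s\boldsymbol I-\boldsymbol T)^{-1}(t\boldsymbol I-\boldsymbol T)^{-1}\boldsymbol t$. Lemma 1 therefore applies with Lebesgue measure on $I$. On the diagonal $G(y,y)=\ell'(y)$, and we put $B=\int_I\ell'(y)\,dy$.

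For $r>0$ and $y,y+r\in I$, let $\beta=(\ell(y+r)-\ell(y))/r\in[0,\theta]$. Since $2\beta\le1$, convexity gives $\sinh(\beta r/2)\le2\beta\sinh(r/4)$. Consequently $0\le G(y+r,y)\le\beta/\cosh(r/4)$, and

$$
G(y+r,y)^2\le\frac\theta{\cosh^2(r/4)}\,\frac{\ell(y+r)-\ell(y)}r.
$$

For fixed $r$, the integral of the last fraction over such $y$ is at most $B$. Thus

$$
\iint_{I^2}G^2\le2\theta B\int_0^\infty\frac{dr}{\cosh^2(r/4)}=8\theta B.
$$

Lemma 1 gives $B\le8p\theta$. Now let $y^*\to\infty$ and use $\psi(\infty)=1$. ∎

*Proof of Theorem 3.* **(i)** Let $N_i=\log(EZ_i)$, and let $C_0$ be the survival copula of $(N_1,N_2)$. The conditional exceedance probabilities of $N_1$ and $N_2$ given $E$ are both non-decreasing in $E$, so they have non-negative covariance. Hence $C_0(u,u)\ge u^2$, which settles the case $p=1$.

For $p\ge2$, choose $\rho$ with $\lambda/(2-\lambda)<\rho<\lambda$. Put $q_k=\rho^{2k}$ for $k<p$ and $q_p=0$. Take $W_1=W_2=e^{LJ}E$ with $\mathbb P(J\ge k)=q_k$, which requires $p$ phases. By Lemma 2, the copula converges uniformly as $L\to\infty$, and the limit satisfies

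$$
C_\infty(u,u)\ge q_{k+1}+\frac{(u-q_{k+1})^2}{q_k-q_{k+1}},\qquad q_{k+1}\le u\le q_k.
$$

If $k\le p-2$ and $x=u/q_k$, this gives

$$
\frac{C_\infty(u,u)}u\ge\frac{x+\rho^2/x-2\rho^2}{1-\rho^2}\ge\frac{2\rho}{1+\rho}>\lambda.
$$

If $k=p-1$ and $u\ge\lambda^{2p-1}$, it gives $C_\infty(u,u)/u\ge\lambda(\lambda/\rho)^{2p-2}>\lambda$. Every sufficiently large $L$ therefore has the required property.

**(ii)** Define $s_0$ by $u(s_0)=\varepsilon$, so that $\chi(u(s))\ge\lambda$ for all $s\ge s_0$. From here on, $c_1,c_2,\dots$ denote positive constants depending only on $\alpha_1$.

The inequality $26\kappa he^{-h}\ge\lambda$ implies $h\le2\log(26\kappa/\lambda)$, because $h\le e^{h/2}$. Inserting this into $e^h\le26\kappa h/\lambda$ gives

$$
h\le H:=\log\frac{c_1\log(e/\lambda)}\lambda. \tag{15}
$$

We take $c_1\ge e^2$, so that $H\ge2$. Then (15) holds whenever the hypotheses of Lemma 4 are met with $s\ge s_0$.

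In lowest terms, $g$ has $d\le p$ poles, counted with multiplicity. It has $d-1$ zeros, since $zg(z)\to1$ at infinity. None of these points is the origin, as $g(0)=\mathbb EW\in(0,\infty)$. Let $y_1\le\dots\le y_{2d-1}$ be the logarithms of their moduli, put $y_0=-\infty$ and $y_{2d}=\infty$, and define

$$
\Phi(y)=\sum_{j=1}^{2d-1}e^{-|y-y_j|}.
$$

Since $\int\Phi=2(2d-1)$, the set $\{\Phi>1/4\}$ has measure at most $8(2d-1)$. It contains $y_1,\dots,y_{2d-1}$, and $\Phi$ is convex on each $(y_j,y_{j+1})$. Its complement is therefore a union of closed, possibly empty, intervals $I_j\subset(y_j,y_{j+1})$, $0\le j\le2d-1$.

Let $n_j$ be the number of zeros minus the number of poles among the first $j$ points, so that $n_j\equiv j\pmod 2$. Factorize $g$ and use $\big|\log|1-w|\big|\le\frac43|w|$ for $|w|\le1/4$. This gives constants $\gamma_j$ with

$$
\big|\log|g(z)|-\gamma_j-n_j\log|z|\big|\le\tfrac13\qquad\text{whenever }\log|z|\in I_j. \tag{16}
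$$

On $(0,\infty)$ the function $\psi$ increases and $g$ decreases, so $\ell(y)=\log\psi(e^y)$ satisfies $0\le\ell'\le1$. We bound the increase of $\ell$ over each of the intervals $I_j^+=I_j\cap[\log s_0,\infty)$.

- If $n_j\le-1$, the increase is at most $2/3$, by (16) and $\ell(y)=y+\log g(e^y)$.
- If $n_j\ge1$, then (16) and the monotonicity of $g$ show that $I_j$ has length at most $2/3$. The increase is again at most $2/3$.
- If $n_j=0$, then $j\in\{0,2,\dots,2d-2\}$, and $|g|$ varies by a factor of at most $e^{2/3}<2$ on $\{\log|z|\in I_j\}$. For $j\ge2$, apply (15) with $\log s$ the midpoint of $I_j^+$ and $h$ half its length. This shows that the length is at most $2H$. The interval $I_0$ extends to $-\infty$, so for $j=0$ we may take $s=s_0$ and $h$ the full length of $I_0^+$. This length is therefore at most $H$. (If $h<2$, both bounds are trivial.)

The intervals of the last kind have total length at most $(2d-1)H$. Adding all contributions and using (13), we find

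$$
\log\frac1{\kappa\varepsilon}\le\log\frac1{\psi(s_0)}=\int_{\log s_0}^\infty\ell'(y)\,dy\le8(2d-1)+\frac{4d}3+(2d-1)H.
$$

Hence $\log(1/\varepsilon)\le(2p-1)(H+10+\log\kappa)$, which is (ii).

**(iii)** Put $\delta=1-\lambda$. For any fixed $\delta_0>0$, the case $\delta\ge\delta_0$ follows from (ii). We may thus assume that $\delta$ is smaller than a constant depending only on $\alpha_1$.

Let $a_*=\min(a,1-a)$. For $x\le1$ we have $a_*(x)\ge\min\{x/\kappa,1-a(1)\}$, and for $x>1$ we have $a_*(x)\ge a(1)(1-a(x))$. Together with (12), this shows that

$$
x\,\mathbf 1\{x\le1\}+|\min(1,x)-a(x)|\le c_2\,a_*(x),\qquad x>0.
$$

For $s\ge s_0$, (14) gives

$$
\mathbb Ea_*(sW)\le\mathbb E\big[a(sW)(1-b_s)+(1-a(sW))b_s\big]=2u(s)\big(1-\chi(u(s))\big)\le2\delta u(s).
$$

Since $sv'(s)=\mathbb E[sW;\,sW\le1]$, the last two displays and (13) imply

$$
sv'(s)\le c_3\delta\,v(s)\quad(s\ge s_0),\qquad v(s_0)\le(1+c_3\delta)\varepsilon. \tag{17}
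$$

Put $s_1=s_0/\delta$. Integrating (17), and using that $\delta$ is small and $\varepsilon\le1/2$, we obtain

$$
\psi(s_1)\le v(s_1)\le\delta^{-c_3\delta}(1+c_3\delta)\varepsilon\le\sqrt2\,\varepsilon\le\sqrt\varepsilon. \tag{18}
$$

It remains to transfer the first bound in (17) from $v$ to $\psi$. The identity $1-e^{-y}=\int_0^\infty\min(x,y)e^{-x}dx$ gives

$$
\psi(s)=\int_0^\infty v(s/x)\,xe^{-x}\,dx,\qquad s\psi'(s)=\int_0^\infty\frac sx\,v'(s/x)\,xe^{-x}\,dx.
$$

Differentiation under the integral is justified by $0\le sv'(s)\le v(s)\le1$. Let $s\ge s_1$. By (17), the range $x\le1/\delta$ contributes at most $c_3\delta\psi(s)$ to the last integral. For $x>1/\delta$ we have $(s/x)v'(s/x)\le v(s)\le2\psi(s)$, while $\int_{1/\delta}^\infty xe^{-x}dx\le2\delta$. Therefore

$$
s\psi'(s)\le(c_3+4)\,\delta\,\psi(s),\qquad s\ge s_1.
$$

For small $\delta$, Lemma 5 applies with $\theta=(c_3+4)\delta$. With (18) it yields $\log(1/\varepsilon)\le16(c_3+4)p\delta$. As $\delta\le\log(1/\lambda)$, this proves (iii). ∎

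**Corollary 2.** *Let $\alpha_1<1$, $0<\lambda<1$ and $0<\varepsilon\le\min(\lambda,1/2)$. The least $p$ for which some $\boldsymbol X\in\mathcal M_p(\boldsymbol\alpha)$ has $\chi\ge\lambda$ on $[\varepsilon,1]$ satisfies*

$$
\frac1{c'}\,\frac{\log(1/\varepsilon)}{\log(1/\lambda)}\le p\le\Big\lceil\frac12+\frac{\log(1/\varepsilon)}{2\log(1/\lambda)}\Big\rceil\le2\,\frac{\log(1/\varepsilon)}{\log(1/\lambda)}.
$$

*Proof.* Combine parts (i) and (iii) of Theorem 3. ∎

**Remark 3.** The logarithm in Theorem 3(ii) cannot be dropped in general. Take $p=1$, $\alpha_2=1$ and $W_1=W_2=E$. If $u=u(s)$, then $s\ge u/\kappa$, and

$$
\chi(u)\ge a\big(s\log(1/u)\big)\ge\kappa^{-2}u\log(1/u).
$$

Since also $\chi(u)\ge u$, for small $\lambda$ we have $\chi\ge\lambda$ down to a level of order $\lambda/\log(1/\lambda)$.

## 6. Special structures and examples

Albrecher et al. (2021, Theorem 8) obtain explicit joint densities for the feed-forward structure. In two dimensions this is

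$$
\boldsymbol T=\begin{pmatrix}\boldsymbol T_1&\boldsymbol D\\ \boldsymbol 0&\boldsymbol T_2\end{pmatrix},\qquad
\boldsymbol R=\begin{pmatrix}\boldsymbol e&\boldsymbol 0\\ \boldsymbol 0&\boldsymbol e\end{pmatrix},\qquad\boldsymbol D\boldsymbol e=-\boldsymbol T_1\boldsymbol e,
$$

with the process started in the first block. This subclass can reproduce any bivariate copula above high thresholds, and its worst-case cost is of optimal order. The construction is the usual checkerboard approximation of copulas (cf. Li, Mikusiński and Taylor, 1998), carried out on a geometric grid.

**Theorem 4.** *Let $\alpha_1<1$, $0<\eta\le1/4$ and $0<\varepsilon\le1/2$. For every bivariate copula $C^*$ there is a feed-forward vector in $\mathcal M_{2m}(\boldsymbol\alpha)$, with*

$$
m=1+\Big\lceil\frac{\log(1/\varepsilon)}{\log(1+\eta/2)}\Big\rceil,
$$

*whose survival copula satisfies*

$$
|C(u_1,u_2)-C^*(u_1,u_2)|\le\eta\,(u_1+u_2),\qquad u_1,u_2\in[\varepsilon,1]. \tag{19}
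$$

*Conversely, if $C^*(u_1,u_2)=\min(u_1,u_2)$, then every vector in $\mathcal M_p(\boldsymbol\alpha)$ that satisfies (19) has $p\ge\log(1/\varepsilon)/(4c'\eta)$.*

*Proof.* Put $q_k=(1+\eta/2)^{-k}$ for $k<m$ and $q_m=0$, so that $q_{m-1}\le\varepsilon$. Let $(V_1,V_2)$ have distribution function $C^*$, and set $J_i=k$ when $V_i\in(q_{k+1},q_k]$. Start the process in the first block with the law of $J_1$, and take

$$
\boldsymbol T_1=\boldsymbol T_2=-\operatorname{diag}\big(1,e^{-L},\dots,e^{-(m-1)L}\big),\qquad d_{kl}=e^{-kL}\,\mathbb P(J_2=l\mid J_1=k).
$$

Then $W_i=e^{LJ_i}E_i$ with independent standard exponentials $E_1,E_2$, and Lemma 2 applies.

The limit $C_\infty$ agrees with $C^*$ at all grid points $(q_k,q_l)$. A point $(u_1,u_2)\in[\varepsilon,1]^2$ lies in a grid cell with sides at most $\eta u_1/2$ and $\eta u_2/2$. On this cell both copulas lie between their common values at the lower left and upper right corners, and these values differ by at most $\eta(u_1+u_2)/2$. Choosing $L$ so large that $|C-C_\infty|\le\eta\varepsilon$ gives (19).

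For the converse, (19) implies $\chi\ge1-2\eta$ on $[\varepsilon,1]$. Apply Theorem 3(iii) and $-\log(1-2\eta)\le4\eta$. ∎

**Remark 4.** For Kendall's tau, the feed-forward structure costs a constant factor in the number of phases. The components are independent given the last state visited in the first block, and also given the first state visited in the second. If the smaller block has size $m$, the distribution is thus a mixture of $m$ product measures, with weights $w_k$, say. Two copies drawn from the same product measure contribute zero to $\tau$. With $p$ phases in total it follows that

$$
|\tau|\le1-\sum_kw_k^2\le1-\frac1m\le1-\frac1{\lfloor p/2\rfloor}.
$$

The construction above, with $J_1=J_2$ uniform on $\lfloor p/2\rfloor$ values and $L\to\infty$, approaches this bound.

**Example 1.** The illustrations in Albrecher et al. (2021) use $\boldsymbol\alpha=(0.6,0.7)$, for which numerical integration in (1) gives $\tau_{\boldsymbol\alpha}\approx0.458$. Their Example 1 has Mittag–Leffler marginals and $40$ phases. By Corollary 1(ii), its Kendall's tau cannot exceed $\tau_{\boldsymbol\alpha}$ for any coupling matrix or any number of phases, and a single phase that rewards both components already attains this value.

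If the marginals are left free, Corollary 1(i) shows that six phases are necessary and sufficient for $\tau=0.9$. By Remark 4, a feed-forward model needs at least $20$.

## 7. Conclusion

For fixed stable indices, not both equal to one, and marginals without atoms at zero, we have found the exact supremum of Kendall's tau over GMML distributions with a given number of phases. We have also found the order of the number of phases needed to sustain dependence up to a given threshold. In both problems mixtures of exponentials on separated scales match the bounds. More elaborate Markov structures gain nothing in the first problem and at most a constant factor in the second.

Two constants remain undetermined. Theorem 2 places the infimum of Kendall's tau between $-1+(1-\tau_{\boldsymbol\alpha})/p$ and $-1+(1+\tau_{\boldsymbol\alpha})/p$, but does not identify it for $p\ge2$. Corollary 2 does not give the leading constant as $\varepsilon\to0$ with $\lambda$ fixed.
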